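# When Differential Privacy has Dimension-Free Impact on Fairness in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the group fairness of a differentially private classifier can be from that of the non-private optimum. Mangold, Perrot, Bellet and Tommasi bounded this gap by $\widetilde O(\sqrt p/n)$, for $n$ records and $p$ parameters. We strengthen their theorem by replacing the distance between the two models with the typical shift of a single margin. This gives a rate of $\widetilde O(1/n)$, with no factor depending on $p$, for multi-class linear models under output perturbation and for multi-class logistic regression under DP-SGD. The bounds have sub-Gaussian tails and can be evaluated from the private model. We also prove that no private algorithm improves on the $1/n$ rate in the worst case, and that the two structural terms in our general bound are both necessary.

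## 1. Introduction

A classifier trained on personal data is often expected to protect its training records and to treat demographic groups equitably. Differential privacy meets the first requirement by adding noise. The noise changes some decisions, and the changes need not fall evenly on the groups.

Mangold et al. (2023, Theorem 4.4) quantified this effect for strongly convex empirical risk minimization. For output perturbation and for DP-SGD, they showed that the fairness levels of the private and non-private models differ by $\widetilde O(\sqrt p/n)$, times a constant determined by the margins. The factor $\sqrt p/n$ is the distance between the two models. Their argument therefore allows the noise to point in the worst direction for every individual at once. We show that random noise is usually far less harmful, and identify when it is not.

**Contributions.** We work with the same multi-class setting and fairness notions, and obtain the following results.

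- We prove that the change in group fairness is controlled by the shift of one margin at a time. Either model can serve as the reference (Section 3).
- We replace $\sqrt p$ by a factor that is always $O(\sqrt p)$ and is dimension-free for standard models, under both mechanisms (Theorem 4.5 and Corollary 4.6). For DP-SGD, the dependence on the failure probability $\zeta$ also improves from $1/\sqrt\zeta$ to $\sqrt{\log(1/\zeta)}$.
- For linear models, we show that changed decisions partly cancel. This gains a further factor of up to the square root of the number of features (Theorem 4.7).
- We give a matching lower bound for all private algorithms, and a problem where the gap of DP-SGD exceeds that of output perturbation by a factor of order $\sqrt p$ (Section 5).

**Related work.** One line of research shows that privacy can harm fairness, empirically (Bagdasaryan et al., 2019) or in specific models (Cummings et al., 2019; Xu and Chen, 2026). Another designs algorithms that enforce both properties (Jagielski et al., 2019; Xue and Yu, 2026). Our question concerns standard mechanisms, as in Tran et al. (2021), who measure fairness through excess risks, and Kulynych et al. (2023), who study disagreement between private models.

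Besides Mangold et al. (2023), the closest work is that of Emelianov and Perrot (2024). They already removed the dimension for *binary linear* models under *output perturbation*, through a variance bound that costs a factor $1/\sqrt\zeta$. They also discuss uses of this bound in other settings under additional modelling assumptions. Our results cover several classes, nonlinear scores and the actual DP-SGD iterate, with logarithmic dependence on $1/\zeta$. In their own setting, Theorem 4.7 shortens their confidence interval by a factor of order $\sqrt d$ for $d$ isotropic features.

Several ideas come from other problems. PAC-Bayesian margin bounds use the fact that Gaussian noise moves each linear margin by a dimension-free amount (Langford and Shawe-Taylor, 2002). Dimension-free *excess risk* bounds for private gradient methods are known in terms of a rank (Song et al., 2021) or of the trace of the Hessian (Ma et al., 2022), which also appears here. Those bounds do not compare the decisions of two models. Ornstein–Uhlenbeck processes are a common approximation of SGD (Mandt et al., 2017), and Altschuler and Talwar (2022) study the concentration of Langevin iterates. Our lower bound for arbitrary algorithms is a packing argument in the style of Hardt and Talwar (2010).

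## 2. Preliminaries

Records $z=(x,s,y)$ consist of features, a sensitive attribute and a label in a finite set $\mathcal Y$, with $|\mathcal Y|\ge2$. Models are parameter vectors in a closed convex set $\mathcal H\subseteq\mathbb R^p$, with Euclidean projection $\pi$. A model $h$ has scores $h(x,y)$ and predicts $H(x)\in\arg\max_y h(x,y)$. Its margin is
$$\rho(h,x,y)=h(x,y)-\max_{y'\ne y}h(x,y').$$

**Assumption 2.1 (Lipschitz margins; Mangold et al., 2023).** There are constants $0<L_{x,y}<\infty$ such that $|\rho(h,x,y)-\rho(h',x,y)|\le L_{x,y}\|h-h'\|$ for all $h,h'\in\mathcal H$.

We write $m_h(z)=|\rho(h,x,y)|/L_{x,y}$ for the normalized margin. *Linear models* have $h=(h_y)_{y\in\mathcal Y}$ and $h(x,y)=\langle h_y,x\rangle$, with $x\in\mathbb R^d\setminus\{0\}$. For them, $p=d|\mathcal Y|$ and we take $L_{x,y}=\sqrt2\|x\|$.

Throughout, $Z$ is a standard Gaussian vector, $G$ is a standard Gaussian scalar, and $\Phi$ is the distribution function of $G$. If $\varphi$ is $c$-Lipschitz, Gaussian concentration (Boucheron et al., 2013) gives $\operatorname{Var}\varphi(Z)\le c^2$ and
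$$\mathbb E\,e^{\lambda(\varphi(Z)-\mathbb E\varphi(Z))}\le e^{\lambda^2c^2/2}\qquad(\lambda\in\mathbb R).\tag{1}$$

### 2.1 Fairness

Fairness is evaluated on a distribution $\mathcal D$, whose domain is partitioned into groups $D_1,\dots,D_K$. We consider measures of the form
$$F_k(h)=C_k^0+\sum_{k'=1}^KC_k^{k'}\,\mathbb P\big(H(X)=Y\mid D_{k'}\big),\tag{2}$$
with coefficients that do not depend on $h$. This covers accuracy, equalized odds, equality of opportunity, accuracy parity and binary demographic parity (Mangold et al., 2023, Appendix A).

Let $\nu_k=\sum_{k'=1}^K|C_k^{k'}|\,\mathcal D(\cdot\mid D_{k'})$. We use three summaries of the margins:
$$\Psi_k(h,r)=\int e^{-m_h/r}\,d\nu_k,\qquad \kappa_k(h)=\sup_{t>0}\frac{\nu_k(m_h\le t)}{t},\qquad \chi_k(h)=\int\frac{d\nu_k}{m_h}.$$
The last is the constant of Mangold et al. The identity $\Psi_k(h,r)=\int_0^\infty\nu_k(m_h\le t)\,e^{-t/r}\,dt/r$ and Markov's inequality give
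$$\Psi_k(h,r)\le\kappa_k(h)\,r\le\chi_k(h)\,r.\tag{3}$$
If $m_h$ has a bounded density, then $\kappa_k$ is finite. By contrast, $\chi_k$ is infinite whenever this density is bounded below near zero. The proof of Mangold et al. also works with $\kappa_k$, and we compare against that stronger version of their result.

### 2.2 Differential Privacy

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal A(D)\in A)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in A)+\delta$ for every event $A$ and all datasets $D,D'$ of size $n$ that differ in one record. We assume $n\ge2$ and $0<\epsilon,\delta<1$. A statistic with $\ell_2$-sensitivity $\Delta$ can be released privately by adding $\Delta\sqrt{2\log(1.25/\delta)}\,Z/\epsilon$ (Dwork and Roth, 2014, Theorem A.1).

In our upper bounds, the training set is fixed and probabilities are over the mechanism.

## 3. Margin Shifts and Group Fairness

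This section turns a bound on the shift of each margin into a bound on fairness. We treat conditional accuracy first.

### 3.1 Stability of Conditional Accuracy

For a fixed model $h$ and a random model $h'$, define the margin shift
$$W(z)=|\rho(h',x,y)-\rho(h,x,y)|/L_{x,y}.$$

**Definition 3.1.** Let $b\ge0$ and $\tau>0$. The model $h'$ is *$(b,\tau)$-close* to $h$ if $\mathbb E\,e^{\lambda W(z)}\le e^{\lambda b+\lambda^2\tau^2/2}$ for every $z$ and every $\lambda\ge0$.

This condition concerns one record at a time. The distance $\|h'-h\|$ may be much larger than $b+\tau$.

If $W(z)<m_h(z)$, the two margins are nonzero and have the same sign, so the models are both right or both wrong on $z$. Their accuracies conditional on an event $E$ thus differ by at most $\nu(W\ge m_h)$, where $\nu=\mathcal D(\cdot\mid E)$.

**Theorem 3.2 (Stability of Conditional Accuracy).** *Let $h'$ be $(b,\tau)$-close to $h$, let $\nu$ be a finite measure, and let $0<\zeta<1$. Set $r=b+\tau\sqrt{2\log(2/\zeta)}$. With probability at least $1-\zeta$,*
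$$\nu(W\ge m_h)\le e\int e^{-m_h/r}\,d\nu\le e^2\int e^{-m_{h'}/r}\,d\nu.$$

*Proof.* (Sketch) We tilt $\nu$ by $e^{-m_h/r}$. With high probability, the mean of $e^{W/r}$ under the tilted measure is at most $e$, and this event implies both inequalities. See Appendix A. ∎

### 3.2 Stability of Group Fairness Notions

**Theorem 3.3 (Stability of Fairness).** *Take $h,h',r$ as in Theorem 3.2, and fix $k$. With probability at least $1-\zeta$,*
$$|F_k(h')-F_k(h)|\le e\,\Psi_k(h,r)\le e^2\,\Psi_k(h',r).$$
*The same holds for the aggregate $\frac1K\sum_k|F_k|$, with $\frac1K\sum_k\Psi_k$ in place of $\Psi_k$.*

*Proof.* By (2), $|F_k(h')-F_k(h)|\le\nu_k(W\ge m_h)$. Apply Theorem 3.2 to $\nu_k$. For the aggregate, use the reverse triangle inequality and apply it to $\frac1K\sum_k\nu_k$. ∎

**Finite samples.** The distribution $\mathcal D$ may be the empirical distribution of any fixed sample, including the training set. In that case $\Psi_k$ is a finite sum, to which each record contributes at most its weight.

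## 4. Bounding the Fairness Gap of Private Models

The non-private model is
$$h^*=\arg\min_{h\in\mathcal H}f(h),\qquad f(h)=\frac1n\sum_{i=1}^n\ell(h;z_i).$$

**Assumption 4.1.** On $\mathcal H$, each $\ell(\cdot;z)$ is continuous and $\mu$-strongly convex, and each difference $\ell(\cdot;z)-\ell(\cdot;z')$ is $2\Lambda$-Lipschitz.

This holds for the $\Lambda$-Lipschitz strongly convex losses of Mangold et al. It also allows $\ell_2$-regularized losses on all of $\mathbb R^p$.

### 4.1 Bounding the Margin Shift of Private Classifiers

The first quantity that replaces $\sqrt p$ is the *margin width*
$$w(\tau)=\sup_{x,y}\ \sup_{0\le s\le\tau}\frac{\mathbb E\,|\rho(\pi(h^*+sZ),x,y)-\rho(h^*,x,y)|}{\tau L_{x,y}}.$$

**Lemma 4.2.** *We always have $w(\tau)\le\sqrt p$. Suppose moreover that $\mathcal H$ contains the ball of radius $\tau\sqrt p$ around $h^*$, and that each map $h\mapsto h(x,y)-h(x,y')$ has a gradient that is bounded by $L_{x,y}$ and is $BL_{x,y}$-Lipschitz on $\mathcal H$. Then*
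$$w(\tau)\le\sqrt{2\log(2|\mathcal Y|)}+1+B\tau p/2.$$
*The term $1$ can be dropped if $\mathcal H=\mathbb R^p$. Linear models have $B=0$.*

**Output perturbation.** This mechanism (Chaudhuri et al., 2011) releases
$$h^{\rm priv}=\pi(h^*+\tau Z),\qquad \tau=\tau_{\rm out}:=\frac{\Lambda\sqrt{8\log(1.25/\delta)}}{\mu n\epsilon}.$$

**Lemma 4.3.** *Output perturbation is $(\epsilon,\delta)$-differentially private, and $h^{\rm priv}$ is $(\tau w(\tau),\tau)$-close to $h^*$.*

Both lemmas are proved in Appendix B.

**DP-SGD.** For this mechanism we assume that each $\ell(\cdot;z)$ is $\mu$-strongly convex and $\beta$-smooth on $\mathbb R^p$, and that $\|\nabla\ell(h;z)-\nabla\ell(h;z')\|\le2\Lambda$ on $\mathcal H$. The starting point $h^0\in\mathcal H$ is independent of the data and satisfies $\|h^0-h^*\|\le2\Lambda/\mu$. Such a point always exists (Appendix B). With independent uniform indices $i_t$ and noises $\eta^t\sim\mathcal N(0,\sigma^2I)$, the updates are
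$$h^{t+1}=\pi\big(h^t-\gamma(\nabla\ell(h^t;z_{i_t})+\eta^t)\big),\qquad h^{\rm priv}=h^T.$$
We take
$$T\ge\max\Big\{n^2,\ \frac\beta\mu\log n,\ 4\log\frac3\delta\Big\},\qquad \gamma=\frac{\log n}{\mu T},\qquad \sigma=\frac{55\Lambda\sqrt{T\log(3/\delta)}}{n\epsilon}.$$
This is a long run, as in Bassily et al. (2014). Mangold et al. analyze a short run, under an assumption on the gradients at $h^*$ that is not needed here. The noise scale is
$$\tau=\tau_{\rm sgd}:=\sqrt{\frac{\gamma(\sigma^2+\Lambda^2)}{\mu}}\le\frac{56\Lambda\sqrt{\log n\,\log(3/\delta)}}{\mu n\epsilon}.$$

The noise of DP-SGD passes through a nonlinear gradient, which can turn it into a systematic drift. To measure this effect, let
$$g(h)=f(h)-f(h^*)-\langle\nabla f(h^*),h-h^*\rangle-\frac\mu2\|h-h^*\|^2,\qquad d_f=\sup_{s>0}\frac{2\,\mathbb E\,g(h^*+sZ)}{\mu s^2}.$$
We call $d_f$ the *curvature dimension*. If $f$ is $C^2$, Gaussian integration by parts gives $\frac{d}{ds}\mathbb E\,g(h^*+sZ)=s\,\mathbb E\operatorname{tr}\nabla^2g(h^*+sZ)$. Hence
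$$d_f\le\sup_h\operatorname{tr}\big(\nabla^2f(h)-\mu I\big)/\mu.\tag{4}$$
In particular, the regularizer $\frac\mu2\|h\|^2$ contributes nothing to $d_f$.

We say that $h^*$ is *well inside* $\mathcal H$ if $\mathcal H$ contains the ball of radius $\tau(\sqrt p+\sqrt{2\log(3pT)})$ around it. This always holds when $\mathcal H=\mathbb R^p$.

**Lemma 4.4.** *DP-SGD is $(\epsilon,\delta)$-differentially private, and $h^{\rm priv}$ is $(\tau\sqrt{p+2},\tau)$-close to $h^*$. If $h^*$ is well inside $\mathcal H$, then $h^{\rm priv}$ is also $\big(\tau(w(\tau)+\sqrt{d_f+3}+1),\tau\big)$-close to $h^*$.*

*Proof.* (Sketch) The updates are contractions, so each margin shift concentrates at scale $\tau$. To bound its mean, we write $h^T-h^*$ as an isotropic Gaussian vector plus a remainder. The Gaussian part is long, but moves a given margin by only $\tau w(\tau)$. By convexity of $g$, the remainder has length $O(\tau\sqrt{d_f+1})$. See Appendix C. ∎

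### 4.2 Bounding the Fairness Gap

Combining these lemmas with Section 3 gives the main result.

**Theorem 4.5.** *Let Assumptions 2.1 and 4.1 hold, and consider any of the following cases.*

1. *Output perturbation, with $\tau=\tau_{\rm out}$ and $\Gamma=w(\tau)\le\sqrt p$.*
2. *DP-SGD as specified above, with $\tau=\tau_{\rm sgd}$ and $\Gamma=\sqrt{p+2}$.*
3. *DP-SGD as specified above and $h^*$ well inside $\mathcal H$, with $\tau=\tau_{\rm sgd}$ and $\Gamma=w(\tau)+\sqrt{d_f+3}+1$.*

*Fix $k$, $0<\zeta<1$ and $r\ge\tau\big(\Gamma+\sqrt{2\log(2/\zeta)}\big)$. With probability at least $1-\zeta$, for both choices of $h^{\rm ref}\in\{h^*,h^{\rm priv}\}$,*
$$|F_k(h^{\rm priv})-F_k(h^*)|\le e^2\,\Psi_k(h^{\rm ref},r)\le e^2\,\kappa_k(h^{\rm ref})\,r.$$

*Proof.* Apply Theorem 3.3 with Lemma 4.3 or Lemma 4.4. Then use the monotonicity of $\Psi_k$ in $r$, and (3). ∎

Since $\kappa_k\le\chi_k$, the first two cases recover the rates of Mangold et al. with a better dependence on $\zeta$. For standard models, the factor $\sqrt p$ disappears.

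**Corollary 4.6.** *Each of the following bounds holds with probability at least $1-\zeta$, for both choices of $h^{\rm ref}$.*

**Linear models, output perturbation.** *Suppose that $\mathcal H$ is $\mathbb R^p$ or a ball centered at $0$, or that $\mathcal H$ is arbitrary and the projection is omitted. For every loss satisfying Assumption 4.1,*
$$|F_k(h^{\rm priv})-F_k(h^*)|\le\frac{42\,\kappa_k(h^{\rm ref})\,\Lambda\sqrt{\log(1.25/\delta)\log(4|\mathcal Y|/\zeta)}}{\mu n\epsilon}.$$

**Logistic regression, DP-SGD.** *For linear models with $\mathcal H=\mathbb R^p$, $\|x\|\le R$, and the multi-class cross-entropy loss plus $\frac\mu2\|h\|^2$,*
$$|F_k(h^{\rm priv})-F_k(h^*)|=O\!\left(\frac{\kappa_k(h^{\rm ref})\,R\sqrt{\log n\,\log(3/\delta)}}{\mu n\epsilon}\sqrt{\frac{R^2}\mu+\log\frac{|\mathcal Y|}\zeta}\right).$$

**Smooth scores, output perturbation.** *Under the additional hypotheses of Lemma 4.2,*
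$$|F_k(h^{\rm priv})-F_k(h^*)|=O\Big(\kappa_k(h^{\rm ref})\big(\tau_{\rm out}\sqrt{\log(|\mathcal Y|/\zeta)}+Bp\,\tau_{\rm out}^2\big)\Big),$$
*which is a rate of $\widetilde O(1/n+p/n^2)$. The constants in $O(\cdot)$ are universal.*

*Proof.* For the first claim, view $\tilde h=h^*+\tau Z$ as a member of the class of all linear models. By (1) and Lemma 4.2, it is $(\tau\sqrt{2\log(2|\mathcal Y|)},\tau)$-close to $h^*$. Theorem 3.3 applies with $r\le2\tau\sqrt{\log(4|\mathcal Y|/\zeta)}$, and $2e^2\sqrt8<42$. Projection onto a centered ball multiplies $\tilde h$ by a number in $(0,1]$. This preserves all predictions and cannot decrease $\Psi_k$.

For the second claim, let $q$ be the softmax vector. The cross-entropy has gradient $(q-e_y)\otimes x$ and Hessian $(\operatorname{diag}q-qq^\top)\otimes xx^\top$, whose trace is at most $R^2$. We may therefore take $\Lambda=\sqrt2R$ and $\beta=\mu+R^2$, and (4) gives $d_f\le R^2/\mu$. Apply case 3 of Theorem 4.5 and Lemma 4.2.

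The third claim is case 1 combined with Lemma 4.2. ∎

In the first two claims, the choice $h^{\rm ref}=h^{\rm priv}$ requires no knowledge of $h^*$ and no prior on it. An auditor who holds the released model and evaluation data thus obtains a confidence interval for $F_k(h^*)$.

### 4.3 Bounding the Fluctuations of Fairness

So far, we have counted every changed decision as if it moved $F_k$ in the same direction. This is pessimistic when the records near the decision boundary point in many different directions.

Consider linear models, and assume $\nu_k\neq0$. Set $r_0=\tau\sqrt{2\log(60|\mathcal Y|/\zeta)}$ and $a(z)=\min\{1,r_0^2/m_{h^*}(z)^2\}$. Define
$$\theta_k=\frac{\big\|\int a(z)\,\frac{xx^\top}{\|x\|^2}\,d\nu_k\big\|_{\rm op}}{\int a\,d\nu_k}\in\Big[\frac1d,1\Big].$$

**Theorem 4.7.** *For linear models and $h^{\rm priv}=h^*+\tau Z$, with probability at least $1-\zeta$,*
$$|F_k(h^{\rm priv})-\mathbb EF_k(h^{\rm priv})|\le2\sqrt{\theta_k}\,\kappa_k(h^*)\,\tau\log(60|\mathcal Y|/\zeta).$$
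*Suppose in addition that $|\mathcal Y|=2$, that $\rho(h^*,X,Y)/L_{X,Y}$ has a density $q_{k'}$ in each group $k'$, and that $\sum_{k'}C_k^{k'}q_{k'}$ is $M$-Lipschitz. Then $|\mathbb EF_k(h^{\rm priv})-F_k(h^*)|\le M\tau^2/2$.*

*Proof.* (Sketch) Each decision depends on a low-dimensional projection of $Z$. By the Brascamp–Lieb inequality, their average concentrates as if it contained $1/\theta_k$ independent terms. See Appendix D. ∎

For example, take two labels, $d\ge2$, and $X/\|X\|$ uniform on the sphere in each group. The normalized matrix defining $\theta_k$ has trace one and, by symmetry, $d-1$ equal eigenvalues. Its remaining eigenvalue is at most $1/d$, because $a$ decreases with the margin. Hence $\theta_k\le1/(d-1)$.

The interval of Emelianov and Perrot (2024) has the same center as ours. Restricting their variance bound to pairs of records with margins at most $\tau$ shows that its half-width is at least $\Phi(-1)\,\nu_k(m_{h^*}\le\tau)/\sqrt\zeta$. In this example, that is of order $\kappa_k\tau/\sqrt\zeta$ for small $\tau$. Our interval is therefore shorter by a factor of order $\sqrt d$, even at constant $\zeta$.

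## 5. Tightness of the Bounds

All our lower bounds use one classification task. Fix $\kappa>0$ and $v=p^{-1/2}(1,\dots,1)$. Let $Y=S$ be uniform on $\{0,1\}$, and let $X$ be independent and uniform on $[-1/\kappa,1/\kappa]$. The scores are $h(x,1)=\langle h,v\rangle-x$ and $h(x,0)=0$, so $L_{x,y}=1$. For accuracy parity of the group $S=1$, we have $\nu_1=\mathcal D$, $\kappa_1(h)\le\kappa$ for all $h$, and
$$F_1(h)=\max\Big\{-\frac12,\ \min\Big\{\frac12,\ \frac\kappa2\langle h,v\rangle\Big\}\Big\}.\tag{5}$$

### 5.1 A Lower Bound for All Private Algorithms

**Theorem 5.1.** *There is a universal $\zeta_0>0$ with the following property. For all $\Lambda,\mu,\kappa>0$, this task admits a $\Lambda$-Lipschitz, $\mu$-strongly convex loss with $p=1$ such that, whenever*
$$\zeta\le\zeta_0,\qquad\delta\le\frac{\epsilon\sqrt\zeta}2,\qquad\sqrt n\ge\max\Big\{\frac{2\kappa\Lambda}\mu,\frac{\log(1/\zeta)}\epsilon\Big\},$$
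*every $(\epsilon,\delta)$-differentially private algorithm returning a classifier $\hat h$ satisfies*
$$\mathbb P\Big(|F_1(\hat h)-F_1(h^*)|\ge\frac{\kappa\Lambda\log(1/\zeta)}{16\mu n\epsilon}\Big)>\zeta.$$
*The probability is over $D\sim\mathcal D^n$ and the algorithm. The algorithm may know $\mathcal D$ and may return a classifier outside $\mathcal H$.*

For $\zeta=\delta\le\min\{\zeta_0,\epsilon^2/4\}$, this matches case 1 of Theorem 4.5 up to a universal constant, logarithms included.

### 5.2 Necessity of the Width and of the Curvature Dimension

**Theorem 5.2.** *In both cases below, with probability at least $1-e^{-p/1568}$,*
$$F_1(h^{\rm priv})-F_1(h^*)\ge\min\{1/2,\ \kappa\tau\sqrt p/56\}.$$

1. *Output perturbation, with $\mathcal H=[0,\Lambda/(\mu\sqrt p)]^p$, $\ell(h)=\frac\mu2\|h\|^2$ and $\tau\sqrt p\le\Lambda/\mu$.*
2. *DP-SGD, with $\mathcal H=\mathbb R^p$, $\ell(h)=\frac\mu2\|h\|^2+\frac\mu2\sum_j\min\{h_j,0\}^2$, $h^0=0$ and $n\ge21$.*

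The first example satisfies the assumptions of Mangold et al. Their factor $\sqrt p$ therefore cannot be removed without a structural quantity such as $w$.

In the second example, $w\le1$ and $d_f=p/2$, so the term $\sqrt{d_f}$ is necessary. On this problem DP-SGD systematically favors one group, while output perturbation has a dimension-free gap. Both theorems are proved in Appendix E.

## 6. Conclusion

The effect of privacy on group fairness is governed by the shift of individual margins, which can be much smaller than the distance between models. This improves the rate from $\widetilde O(\sqrt p/n)$ to $\widetilde O(1/n)$ for linear models under output perturbation and for logistic regression under DP-SGD. No private algorithm has a better worst-case rate in $n$.

Some limitations remain. We assume strong convexity, and we bound fairness only relative to $h^*$. The constant $\kappa_k$ depends on the data and may itself grow with the number of features, an effect that Theorem 4.7 offsets for linear models. The dimension-free bound for DP-SGD needs an optimum well inside $\mathcal H$ and loses a factor $\sqrt{\log n}$. Gradient clipping is not covered.

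---

The appendices contain the proofs deferred from Sections 3 to 5.

## A. Proof of Theorem 3.2

Assume $\nu\ne0$. Let $\Psi=\int e^{-m_h/r}d\nu$, and define the deterministic probability measure $d\bar\nu=e^{-m_h/r}d\nu/\Psi$. Set $V=\int e^{W/r}d\bar\nu$.

**Bounding $V$.** Let $q=r(r-b)/\tau^2$, so that $q\ge2\log(2/\zeta)>1$. By Markov's inequality, Jensen's inequality and Definition 3.1,
$$\mathbb P(V>e)\le e^{-q}\int\mathbb E\,e^{qW/r}\,d\bar\nu\le\exp\Big(-q+\frac{qb}r+\frac{q^2\tau^2}{2r^2}\Big)=\exp\Big(-\frac{(r-b)^2}{2\tau^2}\Big)\le\zeta.$$

**Deducing the two inequalities.** Suppose $V\le e$. Since $\mathbf 1\{W\ge m_h\}\le e^{(W-m_h)/r}$, we have $\nu(W\ge m_h)\le\Psi V\le e\Psi$. Since $m_{h'}\le m_h+W$, Jensen's inequality for $t\mapsto1/t$ gives
$$\int e^{-m_{h'}/r}d\nu\ge\Psi\int e^{-W/r}d\bar\nu\ge\frac\Psi V\ge\frac\Psi e.\qquad∎$$

## B. Margin Width and Output Perturbation (Proofs of Lemmas 4.2 and 4.3)

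**Bounding the width.** Fix $(x,y)$ and $s\le\tau$, and let $u=\pi(h^*+sZ)-h^*$. Then $\|u\|\le s\|Z\|$, so Assumption 2.1 gives $w(\tau)\le\sqrt p$.

For the second bound, write $\varphi_{y'}(h)=(h(x,y)-h(x,y'))/L_{x,y}$, so that $\rho/L_{x,y}=\min_{y'\ne y}\varphi_{y'}$. Taylor's formula on the segment from $h^*$ to $h^*+u$ gives
$$\frac{|\rho(h^*+u,x,y)-\rho(h^*,x,y)|}{L_{x,y}}\le\max_{y'\ne y}|\langle\nabla\varphi_{y'}(h^*),sZ\rangle|+\|u-sZ\|+\frac B2s^2\|Z\|^2.$$
We bound the mean of each term.

- The first is a maximum of fewer than $2|\mathcal Y|$ centered Gaussians of variance at most $\tau^2$. Its mean is at most $\tau\sqrt{2\log(2|\mathcal Y|)}$.
- The second is the distance from $h^*+sZ$ to $\mathcal H$, and vanishes if $\mathcal H=\mathbb R^p$. In general it is at most $\tau(\|Z\|-\sqrt p)_+$. Its mean is at most $\tau$, because $\mathbb E\|Z\|\le\sqrt p$ and $\operatorname{Var}\|Z\|\le1$.
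- The third has mean at most $B\tau^2p/2$.

This proves Lemma 4.2.

**Bounding the sensitivity.** This step is standard. Let $f'$ be the objective of a dataset that differs in $j$ records, and let $h'$ be its minimizer. Strong convexity at the two constrained minimizers gives
$$\mu\|h'-h^*\|^2\le(f-f')(h')-(f-f')(h^*)\le\frac{2\Lambda j}n\|h'-h^*\|.$$
With $j=1$, the sensitivity is at most $2\Lambda/(\mu n)$, which proves privacy. With $j=n$, we see that the minimizer of $\ell(\cdot;z_0)$, for any fixed record $z_0$, is a valid starting point for DP-SGD.

Finally, $W(z)$ is a $\tau$-Lipschitz function of $Z$ with mean at most $\tau w(\tau)$. Closeness follows from (1). ∎

## C. Margin Shift of DP-SGD (Proof of Lemma 4.4)

Let $c=1-\gamma\mu$. Our parameters satisfy
$$\gamma\le\frac1\beta,\qquad\sum_{t\ge0}c^{2t}\le\frac1{\gamma\mu},\qquad c^T\|h^0-h^*\|\le\frac{2\Lambda}{\mu n}\le\tau.\tag{6}$$
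Since $\gamma\le1/\beta$, the maps $h\mapsto h-\gamma\nabla\ell(h;z)$ and $h\mapsto h-\gamma\nabla f(h)$ are $c$-Lipschitz.

Write $\omega^t=\nabla\ell(h^t;z_{i_t})-\nabla f(h^t)$. Conditionally on *all* the Gaussian noises and on $i_0,\dots,i_{t-1}$, this vector is centered. Its second moment is half the mean squared difference of two independently sampled gradients, and so is at most $2\Lambda^2$.

**Concentration.** Let $\varphi$ be $1$-Lipschitz on $\mathcal H$. For fixed indices, changing $\eta^t$ by $u$ moves $h^T$ by at most $\gamma c^{T-1-t}\|u\|$. By Cauchy–Schwarz and (6), $\varphi(h^T)$ is a $\sigma\sqrt{\gamma/\mu}$-Lipschitz function of the standard Gaussian vector $(\eta^t/\sigma)_t$.

Changing $i_t$ moves $h^T$ by at most $c_t=2\gamma\Lambda c^{T-1-t}$. By the bounded differences inequality, the conditional mean of $\varphi(h^T)$ given the indices is sub-Gaussian with variance proxy $\sum_tc_t^2/4\le\gamma\Lambda^2/\mu$. Combining this with (1) gives
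$$\mathbb E\,e^{\lambda(\varphi(h^T)-\mathbb E\varphi(h^T))}\le e^{\lambda^2\tau^2/2}\qquad(\lambda\in\mathbb R).\tag{7}$$
The shift $W(z)$ is a $1$-Lipschitz function of $h^T$, so it remains to bound its mean.

**The general bound on the mean.** Since $h^*=\pi(h^*-\gamma\nabla f(h^*))$ and $\pi$ is nonexpansive,
$$\mathbb E\|h^{t+1}-h^*\|^2\le c^2\,\mathbb E\|h^t-h^*\|^2+\gamma^2(2\Lambda^2+p\sigma^2).$$
By (6), it follows that
$$\mathbb EW(z)^2\le\mathbb E\|h^T-h^*\|^2\le\tau^2(1+\max\{2,p\})\le(p+2)\tau^2.\tag{8}$$

**The dimension-free bound on the mean.** Suppose $h^*$ is well inside $\mathcal H$. Then $\nabla f(h^*)=0$, so $\nabla f(h)=\mu(h-h^*)+\nabla g(h)$. Define
$$\xi^0=0,\qquad\xi^{t+1}=c\,\xi^t-\gamma\eta^t,\qquad u^t=h^*+\xi^t,\qquad\Delta^t=h^t-u^t.$$
Each $\xi^t$ is an isotropic Gaussian vector with coordinate variance at most $\gamma\sigma^2/\mu\le\tau^2$.

Let $\mathcal E$ be the event that $u^t\in\mathcal H$ for all $t\le T$. It depends only on the Gaussian noises. By (1) and a union bound, $\mathbb P(\mathcal E^c)\le1/(3p)$. On $\mathcal E$ we have $\pi(u^{t+1})=u^{t+1}$, so
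$$\|\Delta^{t+1}\|\le\|h^t-\gamma(\nabla f(h^t)+\omega^t+\eta^t)-u^{t+1}\|=\|c\Delta^t-\gamma\nabla g(h^t)-\gamma\omega^t\|.\tag{9}$$
The noise $\eta^t$ has cancelled.

The function $g$ is convex, nonnegative and $(\beta-\mu)$-smooth on $\mathbb R^p$. Hence
$$\langle\nabla g(h^t),\Delta^t\rangle\ge g(h^t)-g(u^t),\qquad\|\nabla g(h^t)\|^2\le2(\beta-\mu)g(h^t).$$
Using $\gamma(\beta-\mu)\le c\le1$, we obtain
$$\begin{aligned}\|c\Delta^t-\gamma\nabla g(h^t)\|^2&\le c^2\|\Delta^t\|^2+2c\gamma\,g(u^t)-2\gamma\big(c-\gamma(\beta-\mu)\big)g(h^t)\\&\le c^2\|\Delta^t\|^2+2\gamma\,g(u^t).\end{aligned}$$

Let $a_t=\mathbb E[\|\Delta^t\|^2\mathbf 1_{\mathcal E}]$. Square (9), multiply by $\mathbf 1_{\mathcal E}$ and take expectations. The cross term with $\omega^t$ vanishes, because $\mathcal E$ is determined by the Gaussian noises. Since $2\,\mathbb Eg(u^t)\le\mu\tau^2d_f$,
$$a_{t+1}\le c^2a_t+\gamma\mu\tau^2d_f+2\gamma^2\Lambda^2.$$
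By (6), $a_T\le\tau^2+\tau^2d_f+2\gamma\Lambda^2/\mu\le(d_f+3)\tau^2$.

On $\mathcal E$, we have
$$W(z)\le\|\Delta^T\|+|\rho(\pi(u^T),x,y)-\rho(h^*,x,y)|/L_{x,y}.$$
On $\mathcal E^c$, we use Cauchy–Schwarz and (8). Together these give
$$\mathbb EW(z)\le\tau\sqrt{d_f+3}+\tau w(\tau)+\tau\sqrt{\frac{p+2}{3p}}\le\tau\big(\sqrt{d_f+3}+w(\tau)+1\big).$$

**Privacy.** Calibrations of this order are known (Abadi et al., 2016; Bun et al., 2018). We verify ours by the moments method, without optimizing constants. Let $l=\log(3/\delta)>1$, $u=2\Lambda/\sigma$ and $\alpha=\lceil4l/\epsilon\rceil\le5l/\epsilon$. Then $u^2\le n^2\epsilon^2/(750\,Tl)$. The conditions $T\ge n^2$ and $T\ge4l$ imply $\alpha u^2\le1$ and $2e\alpha u/n\le1/2$, respectively.

Fix the current iterate and two neighboring datasets. The densities $P,Q$ of the noisy gradient are uniform mixtures of $n$ Gaussians, whose means all lie within $2\Lambda$ of one another. The mixtures differ in one component, say $P_1\ne Q_1$. Thus $P/Q=1+U/n$, where $U=(P_1-Q_1)/Q$ and $\mathbb E_QU=0$.

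Let $2\le j\le\alpha$. Convexity of $t\mapsto t^{1-j}$ gives $\mathbb E_Q|U|^j\le\max_i\mathbb E_{Q_i}|(P_1-Q_1)/Q_i|^j$, where the $Q_i$ are the components of $Q$. Therefore
$$\|U\|_{L^j(Q)}\le2\max_{|s|\le u}\|e^{sG-s^2/2}-1\|_j\le2\sqrt{e^{(j-1)u^2}-1}\le u\sqrt{8j}.$$
The middle step is Nelson's (1973) inequality: the Gaussian noise operator with correlation $(j-1)^{-1/2}$ has norm one from $L^2$ to $L^j$. It maps $e^{s'G-s'^2/2}-1$, with $s'=s\sqrt{j-1}$, to $e^{sG-s^2/2}-1$.

The binomial theorem and $\binom\alpha j\le(e\alpha/j)^j$ now give
$$\mathbb E_Q(P/Q)^\alpha\le1+\sum_{j\ge2}(2e\alpha u/n)^j\le\exp(60\alpha^2u^2/n^2).$$
By successive conditioning, the same moment for the whole trajectory is at most $\exp(60T\alpha^2u^2/n^2)\le e^{2l}$. By Markov's inequality, the privacy loss exceeds $\epsilon$ with probability at most $e^{2l-(\alpha-1)\epsilon}\le e^{-l}\le\delta$. This implies $(\epsilon,\delta)$-differential privacy. ∎

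## D. Proof of Theorem 4.7

We use the geometric Brascamp–Lieb inequality in Gaussian form (Ball, 1989; Barthe, 1998). If the $P_j$ are orthogonal projections, $c_j>0$ and $\sum_jc_jP_j=I$, then for bounded measurable $\varphi_j$,
$$\log\mathbb E\exp\Big(\sum_jc_j\varphi_j(P_jZ)\Big)\le\sum_jc_j\log\mathbb E\,e^{\varphi_j(P_jZ)}.\tag{10}$$
It also holds when $\sum_jc_jP_j\preceq I$, as one sees by adding rank-one projections with $\varphi_j=0$. Our use of it is a Gaussian analogue of tail bounds for read-$k$ families (Gavinsky et al., 2015).

**Setup.** Write $m=m_{h^*}$, $\theta=\theta_k$ and $A=\int a\,d\nu_k$, and let $d\bar\nu=a\,d\nu_k/A$. Then
$$A=\int_{r_0}^\infty\nu_k(m\le t)\,\frac{2r_0^2}{t^3}\,dt\le2\kappa_k(h^*)\,r_0.$$
Let $I_z$ indicate that $h^{\rm priv}$ classifies $z$ correctly. Ties have probability zero, and $I_z$ is a function of $P_zZ$, where $P_z=I_{|\mathcal Y|}\otimes xx^\top/\|x\|^2$. By definition, $\|\int P_z\,d\bar\nu\|_{\rm op}=\theta$.

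For $z\in D_{k'}$, set $\varphi_z=\operatorname{sign}(C_k^{k'})(I_z-\mathbb EI_z)/a(z)$. Then
$$F_k(h^{\rm priv})-\mathbb EF_k(h^{\rm priv})=A\int\varphi_z\,d\bar\nu.$$

**A single record.** We claim that
$$\log\mathbb E\,e^{s\varphi_z}\le s^2/8\qquad\text{whenever }|s|\le\log(15/\zeta).\tag{11}$$
If $m(z)\le r_0$, then $a(z)=1$ and this is Hoeffding's lemma.

Otherwise, let $v=1/a(z)=m(z)^2/r_0^2>1$. Let $J$ indicate that exactly one of the two models is correct on $z$, and let $q=\mathbb EJ$. Then $\varphi_z=\pm v(J-q)$. Each normalized score difference is shifted by a $\mathcal N(0,\tau^2)$ variable, so
$$q\le2|\mathcal Y|\,\Phi(-m(z)/\tau)\le|\mathcal Y|\,e^{-m(z)^2/(2\tau^2)}=|\mathcal Y|\,(60|\mathcal Y|/\zeta)^{-v}.$$
For any real $t$, we have $\log\mathbb Ee^{t(J-q)}\le q(e^t-1-t)\le qt^2e^{|t|}/2$. Taking $t=\pm sv$ gives
$$\log\mathbb E\,e^{s\varphi_z}\le\frac{s^2}2\,|\mathcal Y|\,v^2(4|\mathcal Y|)^{-v}\le\frac{s^2}8.$$
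The last step holds because $\log(4|\mathcal Y|)>2$, which makes $v^2(4|\mathcal Y|)^{-v}$ decreasing on $[1,\infty)$.

**Averaging over records.** Draw $z_1,z_2,\dots$ independently from $\bar\nu$, and let $\theta^{(N)}=\|\frac1N\sum_{j\le N}P_{z_j}\|_{\rm op}$. We have $|\varphi_z|\le1/a(z)$, which is $\bar\nu$-integrable. By the law of large numbers and Fubini's theorem, we can fix a sequence such that $\theta^{(N)}\to\theta$ and $\frac1N\sum_{j\le N}\varphi_{z_j}\to\int\varphi_z\,d\bar\nu$ for almost every $Z$.

Apply (10) with $c_j=1/(N\theta^{(N)})$, then (11) and Fatou's lemma. For $|s|\le\log(15/\zeta)$, this gives
$$\mathbb E\exp\Big(\frac s\theta\int\varphi_z\,d\bar\nu\Big)\le\exp\Big(\frac{s^2}{8\theta}\Big).$$
Let $t=\sqrt{\theta\log(2/\zeta)/2}$ and $s=\pm4t$. This choice is allowed, since
$$4t\le\sqrt{8\log(2/\zeta)}\le2+\log(2/\zeta)\le\log(15/\zeta).$$
Chernoff's bound gives $\mathbb P(|\int\varphi_z\,d\bar\nu|>t)\le2e^{-2t^2/\theta}=\zeta$. The first claim follows, because $At\le2\sqrt\theta\,\kappa_k(h^*)\,\tau\log(60|\mathcal Y|/\zeta)$.

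**The mean.** With two labels, a record with signed normalized margin $t$ is correctly classified with probability $\Phi(t/\tau)$, as noted by Emelianov and Perrot (2024). Writing $\bar q=\sum_{k'}C_k^{k'}q_{k'}$, we get
$$|\mathbb EF_k(h^{\rm priv})-F_k(h^*)|=\Big|\int_0^\infty\Phi(-t/\tau)\big(\bar q(-t)-\bar q(t)\big)\,dt\Big|\le2M\int_0^\infty t\,\Phi(-t/\tau)\,dt=\frac{M\tau^2}2.\qquad∎$$

## E. Lower Bounds (Proofs of Theorems 5.1 and 5.2)

### E.1 Proof of Theorem 5.1

Let $a=\Lambda/\mu$, $\mathcal H=[-a/2,a/2]$ and $\ell(h;z)=\frac\mu2\big(h-a(y-\frac12)\big)^2$. This loss is $\Lambda$-Lipschitz and $\mu$-strongly convex on $\mathcal H$. If $N$ is the number of labels equal to one, then $h^*=a(N/n-1/2)$.

**Reduction to counting.** Since $\mathcal D$ is fixed, $\hat N=\frac n2+\frac{2n}{\kappa a}F_1(\hat h)$ is a post-processing of the algorithm's output. If $|N-n/2|\le2\sqrt n$, then $|h^*|\le1/\kappa$, and (5) gives
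$$|F_1(\hat h)-F_1(h^*)|=\frac{\kappa a}{2n}\,|\hat N-N|.\tag{12}$$
Let $m=\lfloor\log(1/\zeta)/(2\epsilon)\rfloor$. For $\zeta_0\le e^{-2}$, we have $\log(1/\zeta)/(4\epsilon)\le m\le\sqrt n$.

**Packing.** Let $q_j=\mathbb P(|\hat N-j|\ge m/2\mid N=j)$. The laws of $D$ given $N=j$ and given $N=j+m$ can be coupled so that the datasets differ in $m$ records: switch $(s,y)$ from $(0,0)$ to $(1,1)$ in $m$ uniformly chosen records with label zero. The events $\{|\hat N-j|<m/2\}$ and $\{|\hat N-j-m|<m/2\}$ are disjoint. Applying the definition of privacy $m$ times thus gives
$$1-q_j\le e^{m\epsilon}\big(q_{j+m}+\delta/\epsilon\big).$$
It follows that $q_j+q_{j+m}\ge e^{-m\epsilon}-\delta/\epsilon\ge\sqrt\zeta/2$.

**Averaging over $N$.** By the de Moivre–Laplace theorem, there are universal $c_0,n_0>0$ such that $\mathbb P(N=j)\ge c_0/\sqrt n$ whenever $n\ge n_0$ and $|j-n/2|\le2\sqrt n$. Since $n\ge\log^2(1/\zeta_0)$, the condition $n\ge n_0$ holds if $\zeta_0$ is small enough.

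Sum the bound on $q_j+q_{j+m}$ over the integers $j$ with $|j-n/2|\le\sqrt n$. There are at least $\sqrt n$ of them, and each $q_i$ appears at most twice. Hence
$$\mathbb P\big(|N-n/2|\le2\sqrt n,\ |\hat N-N|\ge m/2\big)\ge c_0\sqrt\zeta/4,$$
which exceeds $\zeta$ if $\zeta_0<c_0^2/16$. On this event, the gap in (12) is at least $\kappa am/(4n)\ge\kappa\Lambda\log(1/\zeta)/(16\mu n\epsilon)$. ∎

### E.2 Proof of Theorem 5.2

In both cases $h^*=0$. It suffices to show that every coordinate of $h^{\rm priv}$ has mean at least $\tau/14$. Indeed, we then have $\mathbb E\langle h^{\rm priv},v\rangle\ge\tau\sqrt p/14$. By (1) or (7), $\langle h^{\rm priv},v\rangle\ge\tau\sqrt p/28$ with probability at least $1-e^{-p/1568}$, and (5) gives the claim.

**Output perturbation.** The projection clips each coordinate to an interval $[0,b]$ with $b\ge\tau$. Each coordinate therefore has mean at least $\tau\,\mathbb P(G\ge1)\ge\tau/14$.

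**DP-SGD.** Here $\beta=2\mu$. So $\alpha=\gamma\mu$ satisfies $\alpha\le1/2$ and $\alpha T=\log n\ge3$. Each coordinate evolves as
$$u_{t+1}=\psi(u_t)+\gamma\sigma G_t,\qquad u_0=0,\qquad\psi(u)=\Big(1-\frac{3\alpha}2\Big)u+\frac\alpha2|u|,$$
with independent standard Gaussians $G_t$.

Both slopes of $\psi$ are at least $1-2\alpha\ge0$. Hence $u_t$ increases in $G_i$ with slope at least $b_i=\gamma\sigma(1-2\alpha)^{t-1-i}$, for each $i<t$. It therefore increases with slope at least $\|b\|$ along the unit vector $b/\|b\|$. Conditioning on the component of $(G_i)_{i<t}$ orthogonal to $b$ gives
$$\mathbb E|u_t|\ge\|b\|\min_{s\in\mathbb R}\mathbb E|G-s|=\|b\|\sqrt{2/\pi}.$$
Since $\sigma\ge\Lambda$, we have $\tau^2\le2\gamma^2\sigma^2/\alpha$. For $t\ge t_0:=\lceil1/\alpha\rceil$, it follows that
$$\|b\|^2\ge\frac{\gamma^2\sigma^2(1-e^{-4})}{4\alpha}\ge\frac{(1-e^{-4})\,\tau^2}8,$$
and so $\mathbb E|u_t|\ge\tau/4$.

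Finally, take expectations in the recursion and use $\alpha(T-t_0)\ge3/2$:
$$\mathbb Eu_T=\frac\alpha2\sum_{t<T}\Big(1-\frac{3\alpha}2\Big)^{T-1-t}\mathbb E|u_t|\ge\frac\tau{12}\Big(1-\Big(1-\frac{3\alpha}2\Big)^{T-t_0}\Big)\ge\frac\tau{12}\big(1-e^{-9/4}\big)\ge\frac\tau{14}.\qquad∎$$
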